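# When Variable Selection Dominates Full Covariate Adjustment in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting covariates before estimating a treatment effect is commonly thought to trade precision at some parameter values for bias from weak confounders at others. We show that this trade can be avoided. Consider a normal linear outcome model with a binary treatment and continuous covariates, whose joint law is unknown apart from given density bounds. Among rules that are unaffected by adding a constant to the responses in either arm, selection followed by least squares can dominate full adjustment in mean squared error if and only if there are at least five covariates. For our rule, the uncorrected post-selection interval, computed with the full-model variance estimate, is never longer than the full-model interval and has higher coverage at every parameter value. With proportionally many independent normal covariates and a sparse, bounded treatment model, we also construct a randomized rule that dominates exactly in all large samples. For sparse outcome models with separated signals, it has an oracle property and reduces the mean squared error by a constant factor.

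## 1 Introduction

An analyst who has measured enough covariates to remove confounding may (i) adjust for all of them, or (ii) let the data choose a subset. The first course is unbiased but can be imprecise (Brookhart et al., 2006). The second risks omitting a *weak confounder*, whose association with the response or the treatment is too small to detect but large enough to matter. The best subset depends on unknown parameters (Rutsch et al., 2025).

Ertefaie, Asgharian and Stephens (2013) argue that selection should use the response and treatment models together. Their aim is better small-sample performance, and they establish an oracle property for a joint penalized likelihood. As they note, this property is pointwise. Later procedures include double selection (Belloni et al., 2014) and the outcome-adaptive lasso (Shortreed and Ertefaie, 2017). Moosavi et al. (2023) review the conflict between precision and uniform validity. We ask whether any selection rule can be better than full adjustment at *every* parameter value, so that no configuration of weak confounders makes it worse.

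The classical evidence is negative. In fixed dimension, consistent selection has unbounded maximal scaled risk (Leeb and Pötscher, 2008). Pretest estimators are inadmissible (Sclove et al., 1972), and intervals that ignore the usual selection steps undercover (Kabaila and Leeb, 2006). For prediction with a fixed design, no selection rule dominates another (Kempthorne, 1984). With a fixed design, the least squares estimator of one coefficient is admissible, and so is its usual interval within a broad class (Kabaila et al., 2010).

The closest positive results concern shrinkage with random covariates. Brown (1990) shows that the least squares intercept is inadmissible when the covariates have known mean; see also Baranchik (1973). Spiess (2017) improves on full adjustment by shrinking three or more normal covariates when the treatment is exogenous. We borrow their idea of averaging over the design. Their estimators are not least squares fits of submodels, and both constructions use prior knowledge that the covariates are centred or balanced.

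We show that selection alone can dominate, even under unknown confounding, and that the critical number of covariates is five. Our rule is a one-sided version of the change-in-estimate criterion (Mickey and Greenland, 1989), and it uses both models. We then use this rule to reconcile exact dominance with an oracle property in a high-dimensional normal model.

## 2 Preliminaries & Notation

Let $D\in\{0,1\}^n$ be the treatment vector and $X$ the $n\times p$ covariate matrix. We assume

$$Y=\beta_0\mathbf 1+\theta D+X\beta+\sigma\varepsilon,\qquad \varepsilon\mid D,X\sim N(0,I_n).\tag{1}$$

The parameters $\beta_0,\theta,\beta$ and $\sigma>0$ are unknown and unrestricted. With no unmeasured confounders, $\theta$ is the causal effect. All probabilities are conditional on both arm sizes, $n_0$ and $n_1$, being positive.

### 2.1 Adjusted estimators

Let $m=\bar X_1-\bar X_0$ be the difference of the covariate means, and let $\tilde X$ be $X$ centred within arms. Put $V=(\tilde X'\tilde X)^{-1}$ and $c_n=1/n_0+1/n_1$.

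For $S\subseteq\{1,\dots,p\}$, regress $Y$ on $(\mathbf 1,D,X_S)$. Denote the treatment coefficient by $\hat\theta_S$, its conditional variance by $\sigma^2v_S$, and the covariate coefficients, padded with zeros, by $\hat\beta^S$. We omit $S$ for the full model, so that $v=c_n+m'Vm$. Then

$$\hat\theta_S-\theta=\sigma(\bar\varepsilon_1-\bar\varepsilon_0)-m'(\hat\beta^S-\beta).\tag{2}$$

Deleting only covariate $j$ gives

$$\hat\theta_{-j}-\hat\theta=\frac{(Vm)_j\,\hat\beta_j}{V_{jj}},\qquad v-v_{-j}=\frac{(Vm)_j^2}{V_{jj}}.\tag{3}$$

The vector $Vm$ is proportional to the slopes in the linear regression of $D$ on $X$. Thus the change in estimate is the product of a treatment association and a response association.

### 2.2 Selection rules

A *selection rule* is a measurable, possibly randomized, choice of a set $\hat S$ that is unchanged when a linear combination of $\mathbf 1$ and $D$ is added to $Y$. Penalized least squares with an unpenalized intercept and treatment is an example.

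A rule *dominates* if $\mathrm{MSE}(\hat\theta_{\hat S})\le\mathrm{MSE}(\hat\theta)$ throughout the model, with strict inequality somewhere. The mean squared error averages over $(D,X,Y)$.

Let $\hat\sigma^2=\mathrm{RSS}/(n-p-2)$, and let $t_\alpha$ be the upper $\alpha/2$ quantile of $t_{n-p-2}$. The uncorrected interval for the set $S$ is

$$I_S=\big[\hat\theta_S\pm t_\alpha\hat\sigma\sqrt{v_S}\,\big].$$

As in Berk et al. (2013), $\hat\sigma$ comes from the full model. Since $v_S\le v$, the interval $I_S$ is never longer than the full-model interval.

**Remark 1:** Ertefaie et al. (2013) estimate $\theta$ by regressing $Y$ on the selected covariates and the propensity score residual. If the score is fitted by linear least squares, their estimator equals $\hat\theta_{\hat S}$.

Section 3 gives the rules and the two theorems, and Section 4 discusses their scope. The proofs are in the Appendices.

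## 3 Selection and Treatment Effect Estimation

### 3.1 Construction of the deletion rule

Fix a set $J$ of five covariates, scale factors $\lambda_1,\lambda_2>0$, and small constants $\kappa,\eta>0$. The rule uses two vectors in $\mathbb R^5$, one from each model:

$$u=\lambda_1\lambda_2(Vm)_J,\qquad b=\lambda_1\hat\beta_J/\hat\sigma .$$

Call $j\in J$ a *candidate* if $|u_j|<1/2\le|u_k|\le1$ for all other $k\in J$. There is at most one candidate. Let $a$ be $u$ with its $j$th entry replaced by zero, and put

$$x=a'b/|a|,\qquad R=(1+|b|^2)^{1/2},\qquad \rho=(R^2-x^2)^{1/2}.$$

Define a signed threshold $\tau_j$ by

$$\tau_j|\tau_j|=\eta\,\frac{b_j\,x}{\rho^5R}\,\{1-\kappa\log(R/\rho)\}_+ .\tag{4}$$

The *deletion rule* removes the candidate $j$ if $u_j$ lies strictly between $0$ and $\tau_j$. In every other case it keeps all $p$ covariates.

By (3), a deletion moves the estimate slightly, in the direction given by the sign of $x$. Averaged over the design, these moves act like shrinkage.

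### 3.2 Main theorem

For a given $K$, suppose that the pairs $(D_i,X_i)$ are independent with a common density $f(d,x)$ satisfying the following conditions.

- **C1.** $f(d,x)\ge1/K$ for $x\in[-1,1]^p$ and $d=0,1$.
- **C2.** $f(d,x)\le K\exp(-|x|^2/K)$ for all $x$ and $d$.

C1 requires overlap on one cube only. No form or smoothness is assumed for the propensity score. For a suitable $K$, the conditions cover any compact family of nonsingular normal covariate laws with logistic treatment assignment.

**Theorem 1 (Five covariates).** *Assume (1) and $n\ge p+10$.*

*(a) Let $p\ge5$ and $0<\alpha<1$. There is a nonrandomized selection rule $\hat S$, depending only on $(n,p,K,\alpha)$ and deleting at most one covariate, such that*

$$\mathrm{MSE}(\hat\theta_{\hat S})<\mathrm{MSE}(\hat\theta)\qquad\text{and}\qquad\Pr(\theta\in I_{\hat S})>1-\alpha$$

*for every $(\beta_0,\theta,\beta,\sigma)$ and every $f$ satisfying C1–C2.*

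*(b) Let $p\le4$. Fix $\sigma$ and any one $f$ satisfying C1–C2. If a selection rule has $\mathrm{MSE}(\hat\theta_{\hat S})\le\mathrm{MSE}(\hat\theta)$ for every $\beta$, then it keeps all covariates almost surely.*

Part (b) applies even to a randomized experiment with a known covariate law. With three or four normal covariates, therefore, shrinkage can dominate (Spiess, 2017) while selection cannot.

**Remark 2:** Here is a heuristic for the number five. Spread a prior for $\beta$ over a ball of radius $L$. The Bayes correction to $\hat\theta$ has size $L^{-1}$ and gains $L^{-2}$. Comparison with the volume $L^p$ gives the usual condition $p>2$. A submodel offers so small a correction only with probability about $L^{-2}$. The gain falls to about $L^{-4}$, and the condition becomes $p>4$.

### 3.3 An oracle property with exact dominance

The gain in Theorem 1(a) can be very small. However, it decays only polynomially in $\beta$, so it can pay for the rare errors of a much bolder rule.

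We now condition on $D$ and assume the following, for fixed $\gamma\in(0,1)$, $\nu\in(0,1/2)$ and $M<\infty$.

- **H1.** $p/n\to\gamma$ and $n/4\le n_1\le3n/4$.
- **H2.** The rows $X_i\sim N_p(D_i\mu,I_p)$ are independent. The unknown vector $\mu$ satisfies $|\mu|\le M$ and has at most $s=\lfloor n^\nu\rfloor$ nonzero entries.

Under random sampling, H2 gives a logistic propensity score with slopes $\mu$. The outcome coefficients $\beta$ remain unrestricted. The procedure $S^*$ has four steps.

1. Screen the treatment model: $T=\{j:|m_j|>n^{-1/2}\log n\}$.
2. Apply any selection rule $\hat S\supseteq T$ that is also unchanged when a linear combination of the columns of $X_T$ is added to $Y$.
3. Accept $\hat S$ if
$$|\hat S|\le s,\qquad \mathrm{RSS}_{\hat S}-\mathrm{RSS}\le(p+\sqrt n\log n)\hat\sigma^2,\qquad|\hat\theta_{\hat S}-\hat\theta|\ge\frac{\hat\sigma}{\sqrt n\log n}.$$
Otherwise keep all covariates.
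4. With probability $1/n$, independently of the data, disregard steps 1–3. Instead, apply the deletion rule to five covariates chosen at random, with the tuning given in Appendix C.

**Theorem 2 (Oracle property with dominance).** *Assume (1) and H1–H2.*

*(a) For all sufficiently large $n$, the inequality $\mathrm{MSE}(\hat\theta_{S^*})<\mathrm{MSE}(\hat\theta)$ holds simultaneously for every $(\beta_0,\theta,\beta,\sigma)$, every $\mu$ in H2, and every choice of rule in step 2.*

*(b) Along a sequence of parameters, suppose that $\Pr(\hat S=S_0)\to1$ for nonrandom sets $S_0\supseteq\operatorname{supp}\beta$ with $|S_0|\le s$. Then*

$$\Pr(S^*=S_0)\to1,\qquad\limsup_{n\to\infty}\frac{\mathrm{MSE}(\hat\theta_{S^*})}{\mathrm{MSE}(\hat\theta)}\le1-\gamma .$$

For example, let step 2 add to $T$ each covariate whose full-model $t$ statistic exceeds $\log n$ in absolute value. This is a form of double selection. Suppose that $S_0=\operatorname{supp}\mu\cup\operatorname{supp}\beta$ has at most $s$ elements, and that all nonzero $|\mu_j|$ and $|\beta_j|/\sigma$ exceed $n^{-1/2}\log^2n$. A union bound then gives the hypothesis of (b). Part (a) needs no condition on signal strength.

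**Remark 3:** Strong treatment predictors must belong to $S_0$, by the argument of Leeb and Pötscher (2008). Suppose that a rule consistently selects a set $S_0\supseteq\operatorname{supp}\beta$ that omits $j$, where $|\mu_j|$ stays away from zero. By contiguity, it still selects $S_0$ when $\beta_j=h\sigma/\sqrt n$. The resulting bias is $\{\mu_j+o_p(1)\}h\sigma/\sqrt n$, which contradicts dominance for large $h$.

## 4 Discussion

We have shown that weak confounders do not force a selection procedure to lose somewhere. In model (1) under C1–C2, five covariates are necessary and sufficient for a selection rule to dominate full adjustment. Under H1–H2, dominance is compatible with discarding all the irrelevant covariates of a sparse model with separated signals, and with a large gain in precision.

These are results about what is possible. The constants have not been optimized, and the sample size required in Theorem 2 may be very large. The coverage guarantee concerns only the rule of Theorem 1(a). The proofs use normal homoscedastic errors, a constant treatment effect, continuous covariates and $p<n$. Discrete covariates would need a different argument, because the deletion rule relies on designs in which one entry of $Vm$ is arbitrarily close to zero.

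## Appendix A: Lemma

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. Put $\Omega=\lambda_1^2V_{JJ}$, $\zeta=\lambda_1\beta_J$ and $v_0=\lambda_2^2v_{J^c}$.

**Lemma 3.** *Let $\sigma=1$ and $n\ge p+3$. Condition on a function $G$ of $(D,X)$ that determines $\Omega$. Suppose that the eigenvalues of $\Omega$ lie in $[1/L,L]$, and that the conditional density of $u$ lies in $[q,Lq]$ on $[-1,1]^5$ for some $q>0$. There are $\kappa,\eta,c>0$, depending only on $L$ and $\alpha$, for which the deletion rule satisfies*

$$E\{(\hat\theta-\theta)^2-(\hat\theta_{\hat S}-\theta)^2\mid G\}\ge cq\lambda_2^{-2}(1+|\zeta|)^{-4}.$$

*If $G$ also determines $v_0$, and $v_0\in[1/L,L]$, then*

$$\Pr(\theta\in I_{\hat S}\mid G)\ge1-\alpha+cq(1+|\zeta|)^{-4}.$$

*Proof.* The constants below depend on $\kappa$ only when written $C_\kappa$, and never on $\eta$.

**Step 1: a common form for the two gains.** Let $z=\lambda_1\hat\beta_J=\hat\sigma b$ and $\xi=z-\zeta$. Given $(D,X)$, we have $\operatorname{Cov}(\lambda_2\hat\theta,z)=-u$, and

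$$\lambda_2(\hat\theta-\theta)=e-u'\Omega^{-1}\xi,$$

where $e\sim N(0,v_0)$, $\xi\sim N(0,\Omega)$ and $\hat\sigma$ are independent. In particular, $(\xi,\hat\sigma)$ is independent of $u$ given $G$.

Suppose that $j$ is deleted. Write $t=u_j$ and $y=a'\Omega^{-1}\xi$. By (3), the scaled estimate changes by $h=tz_j/\Omega_{jj}$. After averaging over $e$, the scaled squared error falls by $2hu'\Omega^{-1}\xi-h^2$.

For coverage, let $\Psi(w,k)=\Pr(|e-w|\le k)$. Its first and second derivatives are bounded. The increase in coverage is

$$\Psi(u'\Omega^{-1}\xi-h,k')-\Psi(u'\Omega^{-1}\xi,k),$$

where $k=t_\alpha\hat\sigma(v_0+u'\Omega^{-1}u)^{1/2}$ and, by (3), $|k-k'|\le C\hat\sigma t^2$. Let $k_0$ be the value of $k$ at $t=0$, so that $|k-k_0|\le C\hat\sigma|t|$.

Since $|h|\le C\hat\sigma R|t|$, Taylor's theorem shows that each of the two gains is at least

$$h\,\psi(y)-C(1+\hat\sigma+|\xi|)^2R^2t^2.\tag{5}$$

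For squared error, $\psi(y)=2y$. For coverage, $\psi(y)=-\Psi_w(y,k_0)$, which is bounded, odd, and positive for $y>0$.

**Step 2: integration over $t$.** The last factor in (4), which we call $\chi$, vanishes unless $\rho>e^{-1/\kappa}R$. Hence $\tau_j^2\le\eta e^{5/\kappa}R^{-4}$. Take $\eta$ small enough that $|\tau_j|<1/2$. The remainder in (5), integrated over the deletion region in $u$, is at most

$$C_\kappa q\eta^{3/2}(1+\hat\sigma+|\xi|)^2R^{-4}.\tag{6}$$

Let $q(t,a)$ be the conditional density of $u$. The integral of $h$ over the deletion interval is the oriented integral

$$H_j(z)=\frac{\hat\sigma b_j}{\Omega_{jj}}\int_0^{\tau_j}|t|\,q(t,a)\,dt .$$

Put $A_j=b_j^2\rho^{-5}(x/R)\chi$, so that $b_j\tau_j|\tau_j|=\eta A_j$. Substitute $t|t|$ for $t$ in the integral. For fixed $a$, $\hat\sigma$ and $b_j\ne0$, this shows that $H_j$ is an increasing Lipschitz function of $A_j$, with slopes between $cq\eta\hat\sigma$ and $Cq\eta\hat\sigma$.

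When $z$ moves in the direction $a$, both $b_j$ and $\rho$ stay fixed, and $x$ has derivative $|a|/\hat\sigma$. Here $1\le|a|\le2$. Using $R^2=\rho^2+x^2$, we find almost everywhere

$$\partial_xA_j\ge A_j^+-\kappa A_j^-,\qquad\text{where}\quad A_j^+=\frac{b_j^2\chi}{\rho^3R^3},\quad A_j^-=\frac{b_j^2}{\rho^5R}.$$

It follows that, almost everywhere on each such line,

$$a'\nabla H_j\ge q\eta\,(cA_j^+-C\kappa A_j^-).\tag{7}$$

**Step 3: integration by parts.** We use the method of Stein (1981). Let $\varsigma^2=a'\Omega^{-1}a$, and let $\varphi$ be the $N(0,\varsigma^2)$ density. The vector $\xi-ay/\varsigma^2$ is independent of $y$. For fixed $a$ and $\hat\sigma$, the function $H_j$ is bounded, and is Lipschitz along $a$. Therefore

$$E_\xi\{\psi(y)H_j\}=E_\xi\{\Gamma(y)\,a'\nabla H_j\},\qquad\Gamma(y)=\frac1{\varsigma^2\varphi(y)}\int_{|y|}^\infty\psi(w)\varphi(w)\,dw.\tag{8}$$

For squared error, $\Gamma=2$. For coverage, Mills' ratio gives $0<\Gamma\le C$. By continuity and compactness, $\Gamma\ge c$ on the event $\mathcal B=\{|\xi|\le1,\ 1/2\le\hat\sigma\le2\}$.

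**Step 4: integration over $a$.** Take $\kappa\le1/2$. Some $j$ has $b_j^2\ge|b|^2/5$. For this $j$ and every $a$, we have $\rho^2\ge1+b_j^2\ge R^2/5$, and so $\chi\ge1/2$. Thus

$$\sum_j\int A_j^+\,da\ge c|b|^2R^{-6}.\tag{9}$$

For any $j$, put $d^2=1+b_j^2$, and let $\omega$ be the angle between $a$ and $b_{-j}$ in $\mathbb R^4$. Then $\rho^2=d^2+|b_{-j}|^2\sin^2\omega$. In polar coordinates,

$$\int\rho^{-5}da\le C\int_0^\pi\frac{\sin^2\omega\,d\omega}{(d^2+|b_{-j}|^2\sin^2\omega)^{5/2}}\le C\min\big(d^{-5},\,d^{-2}|b_{-j}|^{-3}\big)\le Cd^{-2}R^{-3}.$$

Consequently,

$$\sum_j\int A_j^-\,da\le CR^{-4}.\tag{10}$$

**Step 5: conclusion.** We have $1+|\zeta|\le C(1+\hat\sigma)(1+|\xi|)R$. Each positive moment of $\hat\sigma$ is bounded uniformly in the degrees of freedom. Hence

$$E\{(1+\hat\sigma+|\xi|)^2R^{-4}\}\le C(1+|\zeta|)^{-4}.$$

With probability at least $c$, the event $\mathcal B$ occurs together with $\xi'\zeta\ge0$ and $|\xi|\ge1/2$. In that case $|b|$ and $R$ are both comparable to $1+|\zeta|$. Thus $E(|b|^2R^{-6};\mathcal B)\ge c(1+|\zeta|)^{-4}$.

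Combining (5)–(10), each expected gain is at least

$$q(1+|\zeta|)^{-4}\,(c\eta-C\kappa\eta-C_\kappa\eta^{3/2}).$$

Choose $\kappa$ small, and then $\eta$ small. The full-model interval has conditional coverage $1-\alpha$, so both claims follow. ∎

## Appendix B: Proof of Theorem 1

By C2, the law of $(D,X)$ is bounded by a constant multiple of a *reference law*. Under this law, $D$ is uniform over nonconstant vectors and the entries of $X$ are independent $N(0,K/2)$ variables, independent of $D$.

Given $D$, the reference law makes $m$ a spherical normal vector independent of $V$, and each $V_{jj}$ a multiple of $1/\chi^2_{n-p-1}$. Since $n\ge p+10$, we have $E\|V\|^4<\infty$, and $\mathrm{MSE}(\hat\theta)$ is finite. By rescaling, take $\sigma=1$; the deletion rule is scale invariant.

### Part (a)

Take $J=\{1,\dots,5\}$, $\lambda_1=1$ and $G=(D,\tilde X,\bar X_0,m_{J^c})$. Given $D$, the map from $X$ to $(\tilde X,\bar X_0,m)$ is a linear bijection onto its range. Given $G$, the vector $u$ is an invertible affine function of $m_J$. Its conditional density is therefore proportional to $\prod_if(D_i,X_i)$.

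Fix a design with both arms nonempty, $m=0$, $\tilde X$ of full rank, and all entries of $X$ in $(-1,1)$. Choose a small compact neighbourhood $\mathcal A$ of its value of $G$, and a large $\lambda_2$. By continuity, all entries of $X$ lie in $[-1,1]$ whenever $G\in\mathcal A$ and $u\in[-1,1]^5$.

By C1–C2, $\Pr(G\in\mathcal A)>0$. For $G\in\mathcal A$, the conditional density of $u$ is positive on the cube and varies there by a factor of at most $K^{2n}$. Also, $\Omega$ and $v_0$ are continuous functions of $G$. The hypotheses of Lemma 3 thus hold on $\mathcal A$, with $L$ depending only on $(n,p,K)$.

Use the deletion rule when $G\in\mathcal A$, and keep all covariates otherwise. Both strict inequalities follow from Lemma 3. ∎

### Part (b)

We use the limiting Bayes method of Blyth (1951). The quadratic energy that governs shrinkage (Brown, 1971) is replaced by a cubic one.

Write $h_S(\hat\beta)=m'(\hat\beta-\hat\beta^S)$, which is linear in $\hat\beta$ given the design, and put $h=h_{\hat S}(\hat\beta)$. By invariance, the rule uses $Y$ only through $\hat\beta$ and the full-model residuals. Its conditional law given $(D,X,\hat\beta)$ is therefore free of $\beta$. By (2), the hypothesis becomes

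$$E_\beta\{h^2-2h\,m'(\hat\beta-\beta)\}\le0\quad\text{for every }\beta.\tag{11}$$

For $N\ge1$, take the compactly supported prior weight $\pi=\phi^3$, where

$$\phi(\beta)=\{1-N^{-1}\log\log\max(|\beta|,e)\}_+ .$$

Let $\varphi_V$ be the $N(0,V)$ density, and put $F=\pi*\varphi_V\le1$. Given the design and $\hat\beta=r$, the posterior mean of $m'(\hat\beta-\beta)$ is $g(r)=-(Vm)'\nabla F(r)/F(r)$. Hölder's inequality gives

$$Fg^2\le9|Vm|^2N^{-2},\qquad F|g|^3\le27|Vm|^3\,\big(|\nabla\phi|^3*\varphi_V\big).\tag{12}$$

Integrate (11) against $\pi$, and use $2hg-h^2/2\le2g^2\,1\{0<|h|<4|g|\}$. Since $\pi=1$ on the unit ball,

$$\int_{|\beta|\le1}E_\beta h^2\,d\beta\le4\sum_{S}E\int Fg^2\,1\{|h_S|<4|g|\}\,dr.\tag{13}$$

The sum runs over proper subsets $S$, and the expectation on the right is over the design. We show that each term tends to zero as $N\to\infty$. The terms are nonnegative, so it suffices to work under the reference law.

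Put $\delta(r)=(1+|r|)^{-3}$. Considering $|g|<\delta$ and $|g|\ge\delta$ separately gives

$$g^2\,1\{|h_S|<4|g|\}\le\min(g^2,\delta^2)+\frac{5|g|^3}{|h_S|+\delta}.$$

As $\delta^2$ is integrable on $\mathbb R^p$, the contribution of the first term tends to zero by (12) and dominated convergence. By (12) again, the second contributes at most

$$C\int|\nabla\phi(\beta)|^3\,W(\beta)\,d\beta,\qquad W(\beta)=E\,\frac{|Vm|^3}{|h_S(r)|+\delta(r)},\tag{14}$$

where now $r=\beta+\xi$ and $\xi\sim N(0,V)$ given the design.

Fix $j\notin S$. We have $h_S(r)=m'd$, where $d$ depends only on $(V,r)$ and $d_j=r_j$. Given $D$, the vector $m$ is spherical normal and independent of $(V,\xi)$. Its density multiplied by $|m|^3$ is bounded by a multiple of a wider normal density. Integrating over $m$ and using $|d|\ge|r_j|$ gives

$$W(\beta)\le C\,E\Big\{\|V\|^3\,\frac{\log(2+|r_j|/\delta(r))}{|r_j|+\delta(r)}\Big\}\le C\,E\Big\{\|V\|^3\,\frac{\log(2+|r|)}{|r_j|+\delta(r)}\Big\}.$$

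Now integrate over $\beta$, starting with the coordinate $\beta_j$. For $k\ge1$,

$$\int_{|\beta|\le2^k}W(\beta)\,d\beta\le C2^{k(p-1)}E\{\|V\|^3\log^2(2+2^k+|\xi|)\}\le Ck^22^{k(p-1)}.$$

The last step uses $E\|V\|^4<\infty$.

On the shell $2^{k-1}<|\beta|\le2^k$, we have $|\nabla\phi|\le C/(Nk2^k)$, and $\nabla\phi=0$ once $k>Ce^N$. Since $p\le4$, the quantity (14) is at most

$$CN^{-3}\sum_{1\le k\le Ce^N}\frac{2^{k(p-4)}}k\le CN^{-2}.$$

The left side of (13) is therefore zero. The laws of the data for different $\beta$ are equivalent, so $h=0$ almost surely under each of them. For every proper subset $S$, however, $h_S(\hat\beta)\ne0$ almost surely. Hence $\hat S$ is almost surely the full set. ∎

## Appendix C: Proof of Theorem 2

Our bounds are uniform over the rule in step 2, so we may rescale and take $\sigma=1$. Put $\ell=\log n$, and let $B$ be a median of $|\beta_1|,\dots,|\beta_p|$.

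The matrix $\tilde X'\tilde X$ is Wishart with $n-2$ degrees of freedom and identity scale. It is independent of $m\sim N(\mu,c_nI)$. The singular values of an $N\times p$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). We may thus fix $L_0$, depending only on $\gamma$, such that the event

$$\mathcal A=\{\text{all eigenvalues of }nV\text{ lie in }[1/L_0,L_0]\}$$

has probability at least $1-e^{-cn}$ for large $n$.

In step 4, use the deletion rule on $\mathcal A$ with $\lambda_1=n^{1/2}$ and $\lambda_2=n^{3/2}$, and keep all covariates off $\mathcal A$. The constants $\kappa$ and $\eta$ are those of Lemma 3, for the value of $L$ found next.

### Part (a)

**The gain from step 4.** Condition on $G=\tilde X$ in $\mathcal A$. The vector $u=n^2(Vm)_J$ is normal. Its covariance eigenvalues are comparable to $n$, and its mean $\bar u=n^2(V\mu)_J$ satisfies $|\bar u|\le Cn$. Its log density therefore has a bounded gradient on $[-1,1]^5$. Lemma 3 applies with $L$ depending only on $(\gamma,M)$ and

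$$q\ge cn^{-5/2}\exp(-C|\bar u|^2/n).$$

In particular, the gain is nonnegative for every $J$.

With probability at least $c$, the set $J$ avoids $\operatorname{supp}\mu$ and has $|\beta_j|\le B$ for all its members. For such $J$, invariance under rotations that fix $\mu$ gives $E(|\bar u|^2;\mathcal A)\le Cn^2/(p-1)\le Cn$. By Markov's inequality, $\mathcal A$ occurs with $q\ge cn^{-5/2}$ with probability at least $1/2$. Including the factor $1/n$, step 4 lowers the mean squared error by at least

$$cn^{-13/2}(1+\sqrt nB)^{-4}.\tag{15}$$

**The loss from steps 1–3.** For a set $A$, write $\hat\theta_A=w_A'Y$. Then $w_A'D=1$, $w_A'X_A=0$ and $|w_A|^2=v_A\le v$. Put $\Delta_S=\hat\beta^S-\beta$. For $S\supseteq T$, the normal equations give

$$\hat\theta_S-\theta=w_T'\varepsilon-Q_S,\qquad Q_S=w_T'X\Delta_S .$$

Write $Q$ for the full-model value of $Q_S$.

Given the design, the variables $Q_S$, the set $\hat S$ and the acceptance decision use $\varepsilon$ only through its projection orthogonal to $(\mathbf 1,D,X_T)$. They are thus independent of $w_T'\varepsilon$. The excess mean squared error of steps 1–3 is therefore

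$$E(Q_{\hat S}^2-Q^2;\ \text{acceptance}).\tag{16}$$

Let $P_S$ project onto the columns of $\tilde X_S$, and let $P$ project onto those of $\tilde X$. Put $g_S=(I-P_S)\tilde X\beta$ and $Z=X-D\mu'$. Let $\mathcal E$ be the event that $\mathcal A$ occurs and that the following bounds hold for all $A\subseteq S$ with $|S|\le s$:

1. $|\hat\sigma^2-1|\le\ell/\sqrt n$, $\;|P\varepsilon|^2\ge p-\sqrt n\,\ell$, and $\max_j|m_j-\mu_j|\le\ell/\sqrt n$.
2. $|P_S\varepsilon|^2\le s\ell^2$ and $|g_S'\varepsilon|\le\sqrt s\,\ell\,|g_S|$.
3. The projection of $Z_{A^c}'w_A/|w_A|$ onto the span of $\beta_{A^c}$ and the coordinate vectors indexed by $S\setminus A$ has squared length at most $s\ell^2$.

For fixed $A$, the vector $Z_{A^c}'w_A/|w_A|$ is standard normal, because $w_A$ is independent of $Z_{A^c}$. Each bound in 2 and 3 fails with probability at most $e^{-cs\ell^2}$, and there are at most $e^{Cs\ell}$ pairs $(A,S)$. Normal and chi-squared tail bounds handle 1. Hence $\Pr(\mathcal E^c)\le e^{-c\ell^2}$ for large $n$, uniformly in $\beta$ and $\mu$.

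Suppose that $\mathcal E$ occurs and that $S=\hat S$ is accepted. The second acceptance condition gives

$$|g_S|^2+2g_S'\varepsilon+|P\varepsilon|^2-|P_S\varepsilon|^2=\mathrm{RSS}_S-\mathrm{RSS}\le p+3\sqrt n\,\ell .$$

Since $s\ell^2=o(\sqrt n)$, it follows that $|g_S|^2\le C\sqrt n\,\ell$. From $\tilde X\Delta_S=P_S\varepsilon-g_S$ we obtain $|\Delta_S|^2\le C\ell/\sqrt n$.

Next,

$$Q_S=(\mu_{T^c}+Z_{T^c}'w_T)'(\Delta_S)_{T^c}.$$

By bound 1 and H2, $|\mu_{T^c}|^2\le4s\ell^2/n$ and $|w_T|^2\le v\le C\ell^2/n$. The vector $(\Delta_S)_{T^c}$ lies in the span described in bound 3, with $A=T$. Therefore

$$Q_S^2\le Cs\ell^5n^{-3/2}=o\{1/(n\ell^2)\}.$$

For large $n$, the third acceptance condition now gives $|Q-Q_S|=|\hat\theta_S-\hat\theta|\ge2|Q_S|$. Thus $|Q|\ge|Q_S|$, and the event $\mathcal E$ makes a nonpositive contribution to (16).

Whether or not $\mathcal E$ occurs, acceptance implies

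$$|\Delta_{\hat S}|\le U:=\|V\|^{1/2}(\sqrt{2n}\,\hat\sigma+|\varepsilon|).$$

It also implies $B\le U$, because $\hat S$ omits some coordinate with $|\beta_j|\ge B$. Moreover, $Q_{\hat S}^2\le v\|X\|^2U^2$. Each fixed moment of $U$, $v$ and $\|X\|$ is bounded by a power of $n$, uniformly in the parameters. By the Cauchy–Schwarz inequality,

$$(1+\sqrt nB)^4\,E(Q_{\hat S}^2;\ \text{acceptance},\ \mathcal E^c)\le E\{(1+\sqrt nU)^4v\|X\|^2U^2;\ \mathcal E^c\}\le n^Ce^{-c\ell^2}.\tag{17}$$

So (16) is at most $n^Ce^{-c\ell^2}(1+\sqrt nB)^{-4}$. For large $n$ this is smaller than (15), whatever the value of $B$. ∎

### Part (b)

Since $S_0\supseteq\operatorname{supp}\beta$, the difference $\mathrm{RSS}_{S_0}-\mathrm{RSS}$ is $\chi^2_{p-|S_0|}$. Also $\hat\sigma^2=1+O_p(n^{-1/2})$. The second acceptance condition thus holds for $S_0$ with probability tending to one.

Given the design, $\hat\theta_{S_0}-\hat\theta$ is centred normal with variance

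$$v-v_{S_0}=r'V_{S_0^cS_0^c}\,r,\qquad r=m_{S_0^c}-\tilde X_{S_0^c}'\tilde X_{S_0}(\tilde X_{S_0}'\tilde X_{S_0})^{-1}m_{S_0}.$$

Given $(\tilde X,m_{S_0})$, the vector $r$ is normal with covariance $c_nI$. Hence $v-v_{S_0}\ge c/n$ with probability tending to one, and the third condition also holds with probability tending to one. This proves $\Pr(S^*=S_0)\to1$.

Step 4 contributes at most $\mathrm{MSE}(\hat\theta)/n$ to the mean squared error. Under steps 1–3, the absolute error is at most $|w_T'\varepsilon|+|Q|$, except on the event in (17), whose contribution is $o(1/n)$. Both $w_T'\varepsilon$ and $Q$ are conditionally centred normal with variance at most $v$, and $E(nv)^2$ is bounded. By uniform integrability,

$$\mathrm{MSE}(\hat\theta_{S^*})\le Ev_{S_0}+o(1/n).$$

Finally, the mean of an inverse Wishart matrix gives

$$Ev_S=\frac{(n-3)c_n+|\mu_S|^2}{n-3-|S|}.$$

Thus $\mathrm{MSE}(\hat\theta)=Ev\ge c/n$, and $Ev_{S_0}/Ev\le(n-3-p)/(n-3-s)\to1-\gamma$. ∎
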